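# The critical Hölder exponent of the Fletcher–Reeves projection method for nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Sun and Wang gave a family of conjugate gradient projection methods whose convergence needs no regularity beyond continuity, provided that the conjugate gradient parameter obeys a safeguard. In this paper, we determine the regularity needed when the classical Fletcher–Reeves parameter is used without the safeguard. The critical Hölder exponent is $\nu_*=(3-\sqrt5)/2$. Suppose that the mapping has a zero, satisfies the strict Minty condition, and is monotone or of at most quadratic growth. If it is Hölder continuous on bounded sets with exponent at least $\nu_*$, the method converges to a solution from every initial point. For each smaller exponent and each choice of line search parameters, we construct a bounded pseudo-monotone Hölder mapping of the plane that meets the other assumptions, and an initial point from which the iterates converge to a non-solution.

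**MSC:** 65H10; 90C56

**Keywords:** nonlinear equations; Fletcher–Reeves method; projection method; Hölder continuity; global convergence

## 1 Introduction

We are concerned with finding $x\in R^n$ such that
$$F(x)=0, \tag{1.1}$$
where $F:R^n\to R^n$ is continuous. Large systems of this form arise, for example, in compressive sensing [1].

Newton-type methods for (1.1) solve a linear system at every iteration. Derivative-free projection methods avoid this cost. They combine the separating hyperplane of Solodov and Svaiter [2] with a cheap search direction, such as the spectral direction of Zhang and Zhou [3] or the PRP direction of Cheng [4]. Writing $F_k=F(x_k)$, Feng et al. [5] considered the family
$$d_0=-F_0,\qquad d_k=-\Big(1+\beta_k\frac{\langle F_k,d_{k-1}\rangle}{\|F_k\|^2}\Big)F_k+\beta_kd_{k-1},\quad k\ge1. \tag{1.2}$$
They proved convergence for every continuous $F$ satisfying the Minty condition (2.1) below, as long as
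$$|\beta_k|\le t\,\|F_k\|/\|d_{k-1}\| \tag{1.3}$$
for a constant $t$. This safeguard keeps the directions bounded. Bounded directions also underlie the general framework in [6] and the recent analysis without Lipschitz continuity in [7].

The first classical method named in [5] is that of Fletcher and Reeves (FR) [8], whose parameter is
$$\beta_k=\|F_k\|^2/\|F_{k-1}\|^2. \tag{1.4}$$
It need not satisfy (1.3). The direction (1.2), (1.4) was introduced by Zhang et al. [9] for minimization with a Lipschitz gradient, and Li and Wang [10] adapted it to symmetric equations. The FR-type projection methods in [11, 12] alter the memory term. We know of no convergence theorem for the projection method with (1.2) and (1.4) unaltered, even for Lipschitz mappings.

This suggests a question: does continuity still suffice when (1.4) replaces (1.3), and if not, how much regularity does? We show that the answer is given by the smaller root of $\nu^2-3\nu+1=0$,
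$$\nu_*=\frac{3-\sqrt5}{2}=0.3819\ldots,$$
which is the inverse square of the golden ratio. Consider solvable problems that satisfy the strict Minty condition (2.2), with $F$ monotone or of at most quadratic growth. In this class the method always converges to a solution if $F$ is locally Hölder with exponent $\nu\ge\nu_*$ (Theorem 2.1). For every $\nu<\nu_*$ it can converge to a non-solution, even for a pseudo-monotone mapping of the plane (Theorem 3.1).

The normalized FR directions solve a difference equation driven by the path of residuals. Young's theory [13] controls such equations only for exponents above $1/2$. We go below $1/2$ by using the dissipation in each update together with a lower bound on the steps. The splitting argument in Lemma 2.3 is adapted from [13] and Davie [14]. The counterexample uses small, fast loops of large total area, a device familiar from rough path theory [15].

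Section 2 states the algorithm and proves convergence. Section 3 shows that neither the exponent nor the strictness in (2.2) can be relaxed. Section 4 concludes.

## 2 Algorithm and convergence analysis

Let $S$ be the solution set of (1.1). We make two assumptions.

**(A1)** $S\ne\emptyset$ and
$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\in R^n,\ x^*\in S. \tag{2.1}$$

**(A2)** $F$ is monotone, or $\|F(x)\|\le C(1+\|x\|^2)$ for some constant $C$ and all $x$.

Condition (2.1) holds if $F$ is pseudo-monotone in the sense of Karamardian [16], that is, if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. Its strict form is
$$\langle F(y),y-x^*\rangle>0\quad\text{for all }y\notin S,\ x^*\in S. \tag{2.2}$$
Strictly monotone mappings and gradients of convex functions satisfy (2.2).

**Algorithm 2.1**

*Step 0.* Choose $x_0\in R^n$, $\rho\in(0,1)$, $\sigma>0$ and $\beta>0$. Put $k=0$.

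*Step 1.* Stop if $F_k=0$.

*Step 2.* Form $d_k$ by (1.2) and (1.4).

*Step 3.* Put $y_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2. \tag{2.3}$$

*Step 4.* Put
$$x_{k+1}=x_k-\xi_kF(y_k),\qquad \xi_k=\frac{\langle F(y_k),x_k-y_k\rangle}{\|F(y_k)\|^2}.$$
Increase $k$ by one and return to Step 1.

This is the algorithm of [5] with zero tolerance and with (1.4) in place of (1.3). The further half-space projection written in [5] leaves $x_{k+1}$ fixed. Since $\langle F_k,d_k\rangle=-\|F_k\|^2$, the line search terminates, and (2.3) gives $F(y_k)\neq0$. In this section we assume that the algorithm does not stop, and we write
$$s_k=\|y_k-x_k\|,\qquad \ell_k=\|x_{k+1}-x_k\|,\qquad u_k=d_k/\|F_k\|^2.$$

**Lemma 2.1** *Let $\eta_k=\langle F_{k+1}-F_k,u_k\rangle/\|F_{k+1}\|^2$. Then*
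$$\langle F_k,u_k\rangle=-1,\qquad u_{k+1}=u_k-\eta_kF_{k+1}, \tag{2.4}$$
$$\|u_{k+1}\|^2-\|u_k\|^2=2\eta_k-\eta_k^2\|F_{k+1}\|^2. \tag{2.5}$$

*Proof* By (1.4), $\beta_{k+1}d_k=\|F_{k+1}\|^2u_k$. Substituting this in (1.2) gives (2.4). Expanding $\|u_{k+1}+\eta_kF_{k+1}\|^2$ gives (2.5). □

Thus $u_{k+1}$ is the orthogonal projection of $u_k$ onto the hyperplane $\{u:\langle F_{k+1},u\rangle=-1\}$, as in Kaczmarz's method. The counterpart of (2.5) for minimization is used in [9].

**Lemma 2.2** *Let (A1) and (A2) hold. For every $x^*\in S$,*
$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-\ell_k^2-2\xi_k\langle F(y_k),y_k-x^*\rangle. \tag{2.6}$$
*The sequences $\{x_k\}$ and $\{y_k\}$ are bounded, and $s_k\to0$. If, in addition, $F$ is $\nu$-Hölder on bounded sets, $0<\nu\le1$, and $\inf_k\|F_k\|>0$, then there is $c>0$ such that*
$$\ell_k\ge c\|u_k\|^{-2/\nu}\quad\text{for all large }k. \tag{2.7}$$

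*Proof* Expanding the square gives (2.6). Hence $\{x_k\}$ is bounded and $\ell_k\to0$. By (2.3),
$$\sigma s_k^2\le\langle F(y_k),x_k-y_k\rangle=\ell_k\|F(y_k)\|. \tag{2.8}$$
If $F$ is monotone, the middle term is at most $\|F_k\|s_k$. If $F$ has quadratic growth, the last term is at most $C\ell_k(1+s_k^2)$. In both cases $\{s_k\}$ is bounded. So $\{F(y_k)\}$ is bounded, and (2.8) gives $s_k^2\le C\ell_k\to0$.

Now let $\inf\|F_k\|>0$. Since $\|d_k\|\ge\|F_k\|$ and $s_k\to0$, we have $\alpha_k<\beta$ for large $k$. Then (2.3) fails at $\alpha_k/\rho$. With $H$ a Hölder constant on a large ball, this gives
$$\|F_k\|^2\le\big[\sigma s_k/\rho+H(s_k/\rho)^\nu\big]\|d_k\|.$$
Therefore $\|u_k\|^{-1}\le Cs_k^\nu$. Together with $s_k^2\le C\ell_k$, this proves (2.7). □

The main estimate bounds the growth of $\|u_k\|$ in terms of the path length $t_k=\ell_0+\dots+\ell_{k-1}$.

**Lemma 2.3** *Let $0<\nu<1/2$. Suppose that $\|F_k\|\ge\lambda>0$ for all $k$, and that $\|F_j-F_i\|\le H(t_j-t_i)^\nu$ for all $i<j$. There is $C=C(\nu,\lambda,H)$ with the following property. If $I<J$, $\Lambda=t_J-t_I\le1$ and $\|u_k\|\le U$ for $I\le k<J$, then for every $h>0$,*
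$$\|u_J\|^2-\|u_I\|^2\le C\big[U\Lambda^\nu+U\Lambda h^{2\nu-1}+(J-I)h^{2\nu}\big]. \tag{2.9}$$

*Proof* For $I\le i\le j\le J$, put
$$P_{ij}=\sum_{k=i}^{j-1}\eta_k,\qquad E_{ij}=\sum_{k=i}^{j-1}|\eta_k|,\qquad R_{ij}=\sum_{k=i}^{j-1}\eta_k(F_{k+1}-F_j).$$
By (2.4), $u_j-u_i=-P_{ij}F_j-R_{ij}$. Taking the inner product with $F_j$ gives
$$P_{ij}\|F_j\|^2=\langle u_i,F_j-F_i\rangle-\langle R_{ij},F_j\rangle.$$
Hence
$$|P_{ij}|\le C\big[U(t_j-t_i)^\nu+\|R_{ij}\|\big]. \tag{2.10}$$

We show by induction on $m\ge0$ that
$$t_j-t_i\le2^mh\quad\Longrightarrow\quad\|R_{ij}\|\le a_mh^\nu E_{ij}+b_mUh^{2\nu}, \tag{2.11}$$
where $a_0=H$, $b_0=0$ and
$$a_m=\big(1+C(2^mh)^\nu\big)a_{m-1},\qquad b_m=2\big(1+C(2^mh)^\nu\big)b_{m-1}+C2^{2\nu m}.$$
The case $m=0$ is immediate. For $m\ge1$ we may assume $t_j-t_i>2^{m-1}h$. Let $l$ be the last index with $t_l-t_i\le2^{m-1}h$. Then $l<j$ and $t_j-t_{l+1}\le2^{m-1}h$. Moreover,
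$$R_{ij}=R_{il}+R_{l+1,j}+P_{il}(F_l-F_j)+\eta_l(F_{l+1}-F_j).$$
Using (2.10) and $|\eta_l|\le CU(2^mh)^\nu$, we obtain
$$\|R_{ij}\|\le\big(1+C(2^mh)^\nu\big)\|R_{il}\|+\|R_{l+1,j}\|+CU(2^mh)^{2\nu}.$$
The induction hypothesis now gives (2.11).

Take the least $m\ge 0$ with $2^mh\ge\Lambda$. If $m\ge1$, then $2^mh<2\Lambda\le2$, so the product of the factors $1+C(2^rh)^\nu$, $1\le r\le m$, is bounded. Since $2\nu<1$, it follows that $a_m\le C$ and $b_m\le C2^m\le C\Lambda/h$. These bounds on $a_m$ and $b_m$ also hold if $m=0$. Thus
$$\|R_{IJ}\|\le C\big(h^\nu E_{IJ}+U\Lambda h^{2\nu-1}\big).$$
Summing (2.5) and applying (2.10) yields
$$\|u_J\|^2-\|u_I\|^2\le C\big(U\Lambda^\nu+U\Lambda h^{2\nu-1}\big)+\sum_{k=I}^{J-1}\big(Ch^\nu|\eta_k|-\lambda^2\eta_k^2\big).$$
Each term of the last sum is at most $C^2h^{2\nu}/(4\lambda^2)$. This proves (2.9). □

**Theorem 2.1** *Let (A1) and (A2) hold, and let $F$ be Hölder continuous on bounded sets with exponent $\nu\ge\nu_*$. For every initial point and all $\rho,\sigma,\beta$, the sequence generated by Algorithm 2.1 has the following properties.*

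*(i) It does not converge to a point outside $S$.*

*(ii) If (2.2) holds, it converges to a point of $S$.*

*Proof* We may take $\nu=\nu_*$, so that
$$(2-\nu)(1-2\nu)=\nu. \tag{2.12}$$
Suppose that $\{x_k\}$ does not converge to a solution. By (2.6), no cluster point lies in $S$, so $\inf\|F_k\|>0$. Lemmas 2.2 and 2.3 therefore apply.

We first show that $\sum\ell_k=\infty$. Assume the contrary. By (2.7), $\|u_k\|\to\infty$. For large $I$, put $U=2\|u_I\|$, and let $J$ be the first index after $I$ with $\|u_J\|>U$. By (2.7), $J-I\le\Lambda U^{2/\nu}/c$, where $\Lambda=t_J-t_I$. Choose $h=U^{1-2/\nu}$. Then
$$(J-I)h^{2\nu}\le c^{-1}U\Lambda h^{2\nu-1},\qquad h^{2\nu-1}=U^{(2-\nu)(1-2\nu)/\nu}=U$$
by (2.12). Hence (2.9) gives
$$\tfrac34U^2\le C\big(U\Lambda^\nu+U^2\Lambda\big).$$
This is impossible, because $U\to\infty$ and $\Lambda\to0$ as $I\to\infty$. So $\sum\ell_k=\infty$. Since $\{F(y_k)\}$ is bounded, we conclude that
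$$\sum_k\xi_k=\infty. \tag{2.13}$$

If $x_k\to\bar x\notin S$, then $F(y_k)\to F(\bar x)\neq0$. For large $k$,
$$\langle F(\bar x),x_k-x_{k+1}\rangle\ge\tfrac12\xi_k\|F(\bar x)\|^2.$$
Summation contradicts (2.13), which proves (i).

Finally, (2.6) and (2.13) give $\liminf\langle F(y_k),y_k-x^*\rangle=0$. As $s_k\to0$, some cluster point $z$ of $\{x_k\}$ satisfies $\langle F(z),z-x^*\rangle=0$. Since $z\notin S$, this contradicts (2.2) and proves (ii). □

## 3 Nonconvergence results

We analyze two planar problems exactly. The parameters $\rho,\sigma,\beta$ are arbitrary in both. The first is an elementary check that (2.2) cannot be dropped from Theorem 2.1(ii).

**Problem 1** Let $F$ be the rotation through $\pi/2$, and let $x_0\ne0$.

This mapping is linear and monotone, and $\langle F(y_k),u_k\rangle=-1$. Put $T_k=\langle u_k,x_k\rangle$. Since $F_{k+1}\perp x_{k+1}$, (2.4) gives $T_{k+1}=T_k+\xi_k$, with $T_0=0$. Thus $T_k\ge0$, and
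$$\xi_k=\alpha_k\frac{\|x_k\|^2}{\|y_k\|^2}\le\frac{\alpha_k}{1+\alpha_k^2},\qquad\|x_{k+1}\|^2=(1-\alpha_k\xi_k)\|x_k\|^2>0.$$
By (2.3), $\alpha_k\le\min\{\beta,1/(\sigma T_k^2)\}$. Since $\xi_k\le1/2$, comparison with an integral shows that $\sum\alpha_k\xi_k=\sum\alpha_k(T_{k+1}-T_k)<\infty$. Hence $\|x_k\|$ has a positive limit, whereas $S=\{0\}$.

**Problem 2** The second problem is the mapping (3.10) constructed in the proof of the next theorem.

**Theorem 3.1** *Let $0<\nu<\nu_*$, $\rho\in(0,1)$ and $\sigma,\beta>0$. There is a bounded, globally $\nu$-Hölder, pseudo-monotone mapping $F:R^2\to R^2$ satisfying (A1), (A2) and (2.2), and an initial point from which Algorithm 2.1 converges to a point $\bar x$ with $\|F(\bar x)\|=1$.*

*Proof* We prescribe the run first and then build $F$ around it. For small $\delta>0$, put
$$p=\frac{\nu_*}2,\qquad q=\frac12+\delta,\qquad a=\frac12-p-2\delta,\qquad b=p+4\delta.$$
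Then $2a+b=1-p$ and $a+b=q+\delta$. At $\delta=0$ we have $\nu_*q=p=(1-\nu_*)a$. We may therefore fix $\delta$ so that
$$\nu q\le p,\qquad\nu q\le(1-\nu)a,\qquad4\delta<p<a<3p,\qquad b<\tfrac12. \tag{3.1}$$

The iterates are numbered from $N-1$, where $N$ will be large. Constants in $O(\cdot)$ do not depend on $N$, and $o(1)$ tends to zero as $N\to\infty$, uniformly in all other variables. We write $e(\theta)=(\cos\theta,\sin\theta)$.

*Part 1: residuals and directions.* For $k\ge N$, prescribe $F_k=-r_ke(\theta_k)$, where
$$\theta_k=k^{-a}\sin k^{1-b},\qquad r_k^{-1}=1-\frac{2p}{1-b}k^{-a}\cos k^{1-b}.$$
Write $u_k=r_k^{-1}e(\theta_k)+v_ke(\theta_k+\pi/2)$ and $\psi_k=\theta_{k+1}-\theta_k$. Recursion (2.4) becomes
$$v_{k+1}=v_k\cos\psi_k-r_k^{-1}\sin\psi_k, \tag{3.2}$$
and we start it from $v_N=N^p$. Since $\psi_k=(1-b)k^{-a-b}\cos k^{1-b}+O(k^{-a-2b})$, the numbers $V_k=v_k+\theta_k$ satisfy
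$$V_{k+1}-V_k=pk^{p-1}\big(1+\cos2k^{1-b}\big)+O\big((1+|V_k|)k^{-1-4\delta}\big).$$

The series $\sum k^{p-1}\cos2k^{1-b}$ converges. Indeed, its terms differ from the corresponding integrals over $[k,k+1]$ by $O(k^{p-1-b})$, which is summable, and the improper integral converges because $p<1-b$. Induction with the hypothesis $|V_j|\le2j^p$ now gives
$$V_k=k^p+O(k^{p-4\delta}),\qquad V_{k+1}-V_k=O(k^{p-1}).$$

Thus $d_k=r_k^2u_k=\|d_k\|e_k$, where $e_k=e(\varphi_k+\pi/2)$ and $\varphi_k=\theta_k-\arctan(1/(r_kv_k))$. Moreover,
$$\|d_k\|=(1+o(1))k^p,\qquad\varphi_k=-1/V_k+O(k^{-a})=-(1+o(1))k^{-p}. \tag{3.3}$$
The increments of $\theta_k$, $r_k$ and $\varphi_k$ are $O(k^{-q-\delta})$.

*Part 2: iterates.* For $k\ge N$, let $\alpha_k$ be the largest number $\beta\rho^m$, $m\ge0$, not exceeding $k^{-p-q}$. Put
$$s_k=\alpha_k\|d_k\|,\qquad\epsilon_k=\arcsin(\sigma\rho^{-1/2}s_k),\qquad\chi_k=\varphi_k+\epsilon_k.$$
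Since $\alpha_k$ is nonincreasing,
$$\rho-o(1)\le k^qs_k\le1+o(1),\qquad-O(k^{-q})\le\chi_{k+1}-\chi_k\le o(1)k^{-q}. \tag{3.4}$$
Define
$$y_k=x_k+s_ke_k,\qquad x_{k+1}=x_k+s_k\sin\epsilon_k\,e(\chi_k).$$
Then $x_{k+1}$ is the projection of $x_k$ onto the line through $y_k$ with normal $e(\chi_k)$. The steps have exact order $k^{-2q}$ and are summable. Choose $x_N$ so that $x_k\to0$.

For the initial point, take the small $\psi>0$ with $\beta\sin\psi\cos\psi=N^{p-2q}$, and put
$$x_{N-1}=x_N-N^{-2q}e(\theta_N),\qquad\theta_{N-1}=\theta_N+\psi,\qquad r_{N-1}=\frac{N^{-2q}}{\beta\cos\psi}.$$
With $v_{N-1}=0$, as Step 2 requires at the start, (3.2) gives exactly $v_N=N^p$. The first trial point is
$$y_{N-1}=x_{N-1}+\beta r_{N-1}e(\theta_{N-1})=x_N+N^{-2q}\tan\psi\;e(\theta_N+\pi/2). \tag{3.5}$$

*Part 3: the mapping.* Write $x_k=(t_k,w_k)$. Then $t_k\uparrow0$, and $w_k$ decreases to $0$ for $k\ge N$. Define piecewise linear functions on $(-\infty,0)$, each constant to the left of its first node, by
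$$\kappa(t_k)=k,\quad B(t_{k+1})=-\tan\chi_k\qquad(k\ge N),$$
$$\zeta(t_k)=w_k,\quad A(t_k)=-\tan\theta_k,\quad r(t_k)=r_k\qquad(k\ge N-1).$$
Put $g=\kappa^{-p}$ and $h=\kappa^{-q}$. For $t\ge0$, set $g=h=\zeta=0$ and $r(t)=\max\{1-t,0\}$. Parts 1 and 2 give, for $t<0$,
$$\begin{gathered}\zeta'=O(g),\qquad h'=o(1),\qquad(gh)'=o(g),\qquad A=O(\kappa^{-a}),\\ A'=o(1)/h,\qquad B=(1+o(1))g,\qquad-o(1)/h\le B'\le O(1)/h.\end{gathered} \tag{3.6}$$
An interval of length $O(h(t))$ containing $t<0$ lies in $(-\infty,0)$. On it, $\kappa$ varies by $O(\kappa^q)$, and $g$ and $h$ vary by a factor $1+o(1)$. Also $B$ varies there by $O(\kappa^{-a})$, because $\chi_k=-1/V_k+O(k^{-a})$ and $1/V_k$ has increments $O(k^{-1-p})$.

Let $\mu=p/q\in[\nu,1)$, so that $g=h^\mu$, and let $Q(\omega)=\int_0^{|\omega|}\min\{y^\mu,1\}\,dy$. For $t<0$, put $t^-=t-\rho gh/2$, $\omega=w-\zeta(t)$ and
$$L_1=t+A(t)\omega,\qquad L_2=t^-+B(t^-)\big(w-\zeta(t^-)\big),\qquad L_3=t+Q(\omega)-9gh,$$
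$$\Psi(t,w)=\max\{L_1,L_2,L_3\},\qquad\Phi(t,w)=\frac12\int_{-1}^1\Psi\Big(t,w+\frac{\rho h}4y\Big)dy.$$
For $t\ge0$, put $\Phi(t,w)=t+Q(w)$. The lines $L_1$ and $L_2$ will fix the direction of $F$ at the iterates and at the accepted trial points, respectively. Each $\Phi(t,\cdot)$ is convex, continuously differentiable and 1-Lipschitz. For $t<0$, Jensen's inequality gives $\Phi\ge\Psi$.

In the variable $z=\omega/h$,
$$\frac{L_1-t}{gh}=o(1)z,\qquad\frac{L_2-t}{gh}=(1+o(1))z-\frac\rho2+o(1),$$
and $(L_3-t)/(gh)=|z|^{1+\mu}/(1+\mu)-9$ when $|\omega|\le1$. In particular, $L_3$ is inactive for $|z|\le3$, so
$$\Phi=L_1\ \text{ for }|z|\le\rho/8,\qquad\Phi=L_2\ \text{ for }7\rho/8\le z\le2. \tag{3.7}$$
Let $Z=24^{1/\mu}$. Since $Q(\omega)/|\omega|$ increases with $|\omega|$,
$$Q(\omega)\ge12g|\omega|\quad\text{and}\quad\Psi=L_3\qquad\text{for }|z|\ge Z. \tag{3.8}$$

By (3.6), $\partial_tL_3=1+o(1)$ everywhere, and $\partial_tL_1=1+o(1)$ for bounded $z$. Also
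$$\partial_tL_2=(1+o(1))\big[1+B'(t^-)(w-\zeta(t^-))-B(t^-)\zeta'(t^-)\big]$$
is $O(1)$ for bounded $z$. Where $L_2$ is active, we have $0<w-\zeta(t^-)=O(h)$, so this derivative is at least $1-o(1)$. Hence $\partial_t\Psi\ge3/4$ almost everywhere. Since $h'=o(1)$,
$$\Phi(t',w)-\Phi(t,w)\ge(t'-t)/2\qquad(t<t').$$
This inequality extends across $t=0$, because $\Phi=t+Q(\omega)+O(h)$ is continuous there.

For $x=(x^{(1)},x^{(2)})$, the equation $\Phi(f(x),x^{(2)})=x^{(1)}$ therefore defines a Lipschitz function $f$ on $R^2$. Let $D=\partial_w\Phi$, and put $\mathbf n(x)=(1,-D)/\sqrt{1+D^2}$, with $D$ evaluated at $(f(x),x^{(2)})$. Convexity gives
$$f(y)\ge f(x)\ \Longrightarrow\ \langle\mathbf n(x),y-x\rangle\ge0,\quad\text{with strict inequality if }f(y)>f(x). \tag{3.9}$$
We define
$$F(x)=-r(f(x))\,\mathbf n(x). \tag{3.10}$$

This mapping is bounded, $S=\{f\ge1\}$ is nonempty, and $F(0)=(-1,0)$. Condition (2.2) follows from (3.9). To check pseudo-monotonicity, suppose that $\langle F(y),y-x\rangle<0$. Then $f(x)<f(y)<1$ by (3.9), and a second use of (3.9) gives $\langle F(x),y-x\rangle<0$.

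*Part 4: Hölder continuity.* It suffices to show that $D$ and $r$ are $\nu$-Hölder. By (3.1), we have $\kappa^{-a}\le g\le h^\nu$. For $0<\Delta\le h$, (3.1) also gives
$$g\Delta/h\le\Delta^\nu,\qquad\min\{\Delta/h,\kappa^{-a}\}\le(\Delta/h)^\nu\kappa^{-a(1-\nu)}\le\Delta^\nu. \tag{3.11}$$
On $[t_N,0)$ we have $r-1=O(\kappa^{-a})$ and $r'=O(1/h)$. So these inequalities show that $r$ is $\nu$-Hölder on $[t_N,0]$. On each of the two remaining half-lines it is bounded and Lipschitz.

Now take points $(t,w)$ and $(t',w')$ at distance $\Delta$, with $t\le t'$. The function $Q'(w-\zeta(t))$ is $\nu$-Hölder, and $D$ differs from it by $O(g)$. This settles the case $\Delta\ge h(t)$.

Let $\Delta<h(t)$. If $|z|\ge Z+3$ at the first point, then at both points $D$ is the average of $Q'(w-\zeta+\rho hy/4)$ over $y\in[-1,1]$. The required bound follows because $\zeta$ and $h$ are Lipschitz. Otherwise $z$ is bounded at both points, and we use
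$$D=\frac2{\rho h}\big[\Psi(t,w+\rho h/4)-\Psi(t,w-\rho h/4)\big].$$
In this region $\Psi(t,\cdot)$ has slopes $O(g)$. Changing $w$ or $h$ by at most $\Delta$ therefore changes $D$ by $O(g\Delta/h)$. Changing $t$ to $t'$ changes each $L_i-t$ by $O(\Delta)$. By (3.6) and the remarks after it, this change is also $O(h\kappa^{-a}+g\Delta)$. Altogether $D$ changes by
$$O\big(\min\{\Delta/h,\kappa^{-a}\}+g\Delta/h\big),$$
which is $O(\Delta^\nu)$ by (3.11).

*Part 5: the algorithm follows the prescribed run.* By (3.7), $f(x_k)=t_k$ and $F(x_k)=-r_ke(\theta_k)$ for all $k\ge N-1$.

By (3.5), $y_{N-1}$ lies on the line $L_1(t_N,\cdot)$, with $z=o(1)$. Hence $F(y_{N-1})=-r_Ne(\theta_N)$. The first trial step is accepted, since $r_N\cos\psi\ge\sigma\beta r_{N-1}$, and Step 4 returns $x_N$.

Let $k\ge N$. At a point $x=x_k+\tau e_k$, the test (2.3) reads
$$r(f(x))\langle\mathbf n(x),e_k\rangle\ge\sigma\tau. \tag{3.12}$$
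Choose $t$ with $t^-=t_{k+1}$. The line $L_2(t,\cdot)$ contains $y_k$, and $z\in[7\rho/8,2]$ there by (3.4). Thus $f(y_k)=t$ and $\mathbf n(y_k)=e(\chi_k)$. At $\tau=s_k$ the left side of (3.12) equals $(1+o(1))\sigma\rho^{-1/2}s_k$. So $y_k$ passes the test, and Step 4 applied to $y_k$ returns $x_{k+1}$.

It remains to show that every $\tau\ge s_k/\rho$ fails. We may assume $\langle\mathbf n(x),e_k\rangle>0$. By (3.9), $t:=f(x)>f(y_k)$. Put $g_k=k^{-p}$ and $h_k=k^{-q}$. The functions $\zeta,g,h$ are nonincreasing on $[t_N,\infty)$, so $\omega\ge\tau\cos\varphi_k\ge\tau/2$. From $\Phi\ge t+Q(\omega)-9gh$ and $x^{(1)}\le t_k+2g_k\tau$, we obtain
$$t-t_k+Q(\tau/2)\le2g_k\tau+9g_kh_k.$$
By (3.8), this forces $\tau<2Zh_k$ and then $t-t_k=O(g_kh_k)$. In particular, $t<0$ and $z\ge7\rho/8$. So (3.7) and convexity give $D\ge B(t^-)$.

Let $\Delta=t^--t_{k+1}>0$, and let $L(w)=t_{k+1}+B(t_{k+1})(w-w_{k+1})$. On the one hand,
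$$x^{(1)}-L(x^{(2)})=(\tau-s_k)\sin\epsilon_k/\cos\chi_k=O(h_k^2).$$
On the other hand, $\Phi\ge L_2$ and (3.6) give
$$\begin{aligned}x^{(1)}-L(x^{(2)})&\ge\Delta+\big(B(t^-)-B(t_{k+1})\big)\big(x^{(2)}-\zeta(t^-)\big)+B(t_{k+1})\big(w_{k+1}-\zeta(t^-)\big)\\&\ge(1-o(1))\Delta.\end{aligned}$$
Hence $\Delta=O(h_k^2)$, and (3.6) yields $D\ge-\tan\chi_k-o(1)h_k$. Thus $\mathbf n(x)=e(\Theta)$ with $|\Theta|\le\pi/4$ and $\Theta\le\chi_k+o(1)h_k$. Since $r\le1+o(1)$,
$$r(f(x))\langle\mathbf n(x),e_k\rangle\le(1+o(1))\sin\epsilon_k=(1+o(1))\sigma\rho^{-1/2}s_k<\sigma\tau.$$
So (3.12) fails.

For $N$ large enough, induction shows that Algorithm 2.1 started at $x_{N-1}$ generates $\{x_k\}$. This sequence converges to $\bar x=0$, where $\|F(\bar x)\|=1$. □

The residuals in Problem 2 are bounded away from zero. Replacing $F(x)$ by $cF(x/c)$ multiplies all iterates and residuals by $c$. The failure therefore persists under any fixed stopping tolerance.

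## 4 Conclusion

We have determined the regularity needed by the Fletcher–Reeves version of the method in [5]. Among pseudo-monotone mappings satisfying (A1), (A2) and (2.2), local Hölder continuity with exponent $\nu$ guarantees convergence to a solution if and only if $\nu\ge(3-\sqrt5)/2$. The threshold does not depend on the line search parameters, and it is the same whether one considers the plane or all finite dimensions. In particular, the safeguard (1.3) cannot be replaced by (1.4) in the theorem of [5].

Theorem 2.1 covers monotone mappings, but the mapping in Problem 2 is only shown to be pseudo-monotone. We do not know whether monotonicity lowers the threshold.

## References

1. Xiao, YH, Zhu, H: A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing. J. Math. Anal. Appl. **405**, 310-319 (2013)
2. Solodov, MV, Svaiter, BF: A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355-369. Kluwer, Dordrecht (1999)
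3. Zhang, L, Zhou, W: Spectral gradient projection method for solving nonlinear monotone equations. J. Comput. Appl. Math. **196**, 478-484 (2006)
4. Cheng, W: A PRP type method for systems of monotone equations. Math. Comput. Model. **50**, 15-20 (2009)
5. Feng, D, Sun, M, Wang, X: A family of conjugate gradient methods for large-scale nonlinear equations. J. Inequal. Appl. **2017**, 236 (2017)
6. Jin, J, Wang, H, Deng, K: Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. arXiv:2403.14924 (2024)
7. Hamiss, K, Alshahrani, M, Syed, MN: Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570 (2026)
8. Fletcher, R, Reeves, CM: Function minimization by conjugate gradients. Comput. J. **7**, 149-154 (1964)
9. Zhang, L, Zhou, W, Li, DH: Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. Numer. Math. **104**, 561-572 (2006)
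10. Li, DH, Wang, XL: A modified Fletcher–Reeves-type derivative-free method for symmetric nonlinear equations. Numer. Algebra Control Optim. **1**, 71-82 (2011)
11. Papp, Z, Rapajić, S: FR type methods for systems of large-scale nonlinear monotone equations. Appl. Math. Comput. **269**, 816-823 (2015)
12. Abubakar, AB, Kumam, P, Mohammad, H, Awwal, AM, Sitthithakerngkiet, K: A modified Fletcher–Reeves conjugate gradient method for monotone nonlinear equations with some applications. Mathematics **7**, 745 (2019)
13. Young, LC: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251-282 (1936)
14. Davie, AM: Differential equations driven by rough paths: an approach via discrete approximation. Appl. Math. Res. Express, abm009 (2008)
15. Lyons, TJ: Differential equations driven by rough signals. Rev. Mat. Iberoam. **14**, 215-310 (1998)
16. Karamardian, S: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445-454 (1976)
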